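# Machine scheduling with a renewable resource: an asymptotic scheme for unrelated machines and a tight ratio for identical machines

Claude

*Autonomous unpublished manuscript*

**Abstract** We study makespan minimization on parallel machines that share $k$ units of a renewable resource, where the processing time of a job depends on its machine and on the number of units it holds. Grigoriev, Sviridenko and Uetz gave a 3.75-approximation algorithm, and proved that ratios below 3/2 are NP-hard even for identical or dedicated machines. We show that on unrelated machines the resource costs no constant factor asymptotically. In time polynomial in the input size and $1/\varepsilon$, we compute a schedule of makespan at most $(1+\varepsilon)C^{\rm OPT}+O(\varepsilon^{-7}\log(1/\varepsilon))\,p_{\max}$, where $p_{\max}$ is the longest processing time used in an optimal schedule. For identical machines we give a $(3/2+\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$, which matches the lower bound, and an approximation scheme when $k$ is polynomially bounded. For dedicated machines we obtain the ratio $2+\varepsilon$ for every fixed $\varepsilon>0$. No assumption is made on the shape of the time-resource tradeoff.

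## 1. Introduction

The rounding theorem of Lenstra, Shmoys and Tardos [18] for unrelated parallel machines, $R||C_{\max}$, is best known for giving a 2-approximation algorithm. Its error, however, is additive: if there is a schedule of makespan $T$ in which no job takes longer than $P$, it finds one of makespan $T+P$. The problem is thus solved almost optimally whenever jobs are short compared to the horizon. Shmoys and Tardos [20] showed that this remains true in the presence of a *nonrenewable* resource such as a budget.

Grigoriev, Sviridenko and Uetz [4] introduced the corresponding problem with a *renewable* resource, such as personnel. There are $k$ units of the resource. Job $j$ takes time $p_{ijs}$ if it runs on machine $i$ and holds $s$ units, and the jobs running at any moment may hold at most $k$ units together. Their algorithm has ratio 3.75, and its analysis gives makespan $2.75\,T+P$. A constant factor is therefore lost however short the jobs are. Their relaxation only bounds the resource consumption summed over time, and they ask for formulations that capture its dynamics. They also prove a lower bound of 3/2 for *identical* machines, where $p_{ijs}$ does not depend on $i$, and for *dedicated* machines, where every job has a prescribed machine.

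This paper answers two questions that arise from their work. The first is whether a renewable resource forces a multiplicative loss on unrelated machines. It does not: the factor 2.75 can be replaced by $1+\varepsilon$, at the price of an additive term ${\rm poly}(1/\varepsilon)\cdot P$. The second is whether 3/2 is the true threshold for identical machines. It is.

## 2. History, related work and results

For unrelated machines, the ratio 3.75 of [4] improved on a randomized 4-approximation by Kumar et al. [16]. Already without the resource, ratios below 3/2 are NP-hard [18]. Azar, Panigrahi and Vardi [1] recently excluded every constant ratio below 2 under the Almost-Exponential Time Hypothesis. An approximation scheme must therefore have an additive term. For identical machines Kellerer [15] obtained the ratio $3.5+\varepsilon$, and for dedicated machines Grigoriev and Uetz [5] obtained $3+\varepsilon$.

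**Related work.** To our knowledge, asymptotic schemes were known only for special cases. Jansen [7] gave one for malleable tasks, where each job has its own machine. Jansen, Maack and Rau [9] gave one for identical machines, with additive term $O(\varepsilon^{-1}\log(1/\varepsilon))$ times the largest processing time in the input. Doron-Arad, Kulik and Shachnai [2] gave one for bin packing with a partition matroid, which covers unit length jobs with prescribed machines and prescribed resource amounts.

The ratio $3/2+\varepsilon$ was known for two restrictions of the identical machine problem. Jansen [8] achieved it when the number of machines is no constraint. Jansen and Rau [10] achieved it when every job has a prescribed resource amount, improving the $2+\varepsilon$ of Niemeier and Wiese [19]. For parallel jobs without a machine constraint and with polynomially bounded $k$, Jansen and Thöle [11] gave an approximation scheme.

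**Results and methodology.** Section 3 introduces a configuration relaxation, which enforces the resource constraint at every moment.

Section 4 compresses a solution of this relaxation into ${\rm poly}(1/\varepsilon)$ time slots. The obstacle is that the machines are all different and their number is unbounded. We color the machines with few colors, so that machines of one color rarely run the jobs with the largest resource amounts at the same time. For these jobs, a color can then be treated as one machine. The other ingredients are grouping as in bin packing [3, 12], and an eviction step similar in purpose to that of [2].

Section 5 schedules the slots without preemption. It needs an algorithm for jobs with small resource amounts whose makespan is close to the *maximum* of the machine bound and the resource bound, where list scheduling gives their sum. For unit length jobs such an algorithm appears in [2, Lemma 1.2]. The result is an asymptotic fully polynomial approximation scheme for unrelated machines (Theorem 1).

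Section 6 gives the ratio $3/2+\varepsilon$ for identical machines and fixed $\varepsilon$ (Theorem 2). As in [8, 10], we separate long from short jobs and open a gap of half the optimal length in the middle of the schedule. The new difficulty is to choose the resource amounts of long jobs while both machines and resource are scarce. We keep the resource constraint exact for the jobs that cross the midpoint, and show that the gap can repair the rounding errors everywhere else.

Section 7 derives further results for fixed $\varepsilon$. These include an approximation scheme for identical machines with polynomially bounded $k$, and the ratio $2+\varepsilon$ for dedicated machines. Section 8 states what remains open.

## 3. Problem definition and LP relaxation

There are $n$ jobs, $m$ machines and $k\ge1$ units of the resource. A *mode* of job $j$ is a triple $e=(i,j,s)$. It has machine $i$, integral *demand* $s_e=s\in[0,k]$, and positive integral processing time $p_e=p_{ijs}$. The input lists the modes, with all numbers in binary. As in [4], it suffices to list the breakpoints of $s\mapsto p_{ijs}$.

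A schedule runs every job without interruption in one of its modes. At any time each machine runs at most one job, and the running jobs have total demand at most $k$. We write $C^{\rm OPT}$ for the optimal makespan, and $C^{\rm OPT}(P)$ for the optimal makespan when only modes with $p_e\le P$ are allowed.

Running mode $e$ for time $w$ is called *work* $w$, and its *area* is $s_ew$. The total work on a machine is its *load*. In the proofs, $q=1/\varepsilon$ is an even integer with $q\ge20$. We prove bounds with $O(\varepsilon)$ in place of $\varepsilon$, and the theorems follow by rescaling $\varepsilon$.

**Linear programming relaxation.** Fix $P$ such that every job has a mode with $p_e\le P$, and delete all longer modes. A *configuration* is a set $\Gamma$ of modes with at most one mode per machine and total demand at most $k$. It may contain several modes of the same job. Let $E_j$ be the set of modes of job $j$, and consider

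$$\min\sum_\Gamma z_\Gamma\quad\text{subject to}\quad \sum_\Gamma z_\Gamma\sum_{e\in\Gamma\cap E_j}\frac1{p_e}\ge1\quad\forall j,\qquad z\ge0. \tag{1}$$

A *timetable* of length $L$ is a step function that assigns a configuration to every time in $[0,L)$. It gives mode $e$ an amount $w_e$ of work, namely the time during which $e$ is present. This work *covers* job $j$ if $\sum_{e\in E_j}w_e/p_e\ge1$.

**Lemma 1.** *A timetable of length at most $(1+\varepsilon)C^{\rm OPT}(P)$ that covers all jobs can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Every schedule gives a solution of (1) whose value is its makespan. The dual constraints are $\sum_j\sum_{e\in\Gamma\cap E_j}y_j/p_e\le1$. Maximizing the left-hand side over $\Gamma$ is a multiple-choice knapsack problem with one class per machine, which has a fully polynomial approximation scheme [17]. The ellipsoid method with this approximate separation oracle returns a feasible solution of (1) with polynomial support and value within a factor $1+\varepsilon$ of the optimum [6, 12]. We place its configurations one after another. □

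We also use the list scheduling bound of [4, Section 5].

**Lemma 2 (Grigoriev et al. [4]).** *Let $\kappa>0$. Suppose that jobs with fixed modes have demands at most $\kappa$, machine loads at most $\ell$, and total area at most $\kappa\ell$. Then list scheduling with $\kappa$ units of the resource has makespan at most $3\ell$.*

Indeed, take the job of demand at most $\kappa/2$ that finishes last, if there is one. At any time before the schedule ends, either its machine is busy or more than $\kappa/2$ units are in use.

## 4. The rounding procedure

A *frame* consists of a coloring of the machines and a sequence of *slots*. Slot $t$ has a length $\ell_t$, a *level* $\Lambda_t\ge0$, and a set of *lanes*. Each lane has a *width* and the color of some machine. The lanes of a slot have distinct colors, and their widths together with $\Lambda_t$ add up to at most $k$. The machines whose color has no lane in slot $t$ form the *pool* of $t$.

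Work may be placed in lanes, in pools, or in a *remainder*. We say that it *fits with remainder $R$* if the following conditions hold.

- **(F1)** A lane of slot $t$ receives work at most $\ell_t$. Every mode in it has a machine of the lane's color, and demand at most the lane's width.
- **(F2)** The pool of slot $t$ receives only modes on pool machines, of demand at most $2\varepsilon\Lambda_t$. In this pool each machine has load at most $\ell_t$, and the total area is at most $\Lambda_t\ell_t$.
- **(F3)** In the remainder each machine has load at most $R$, and the total area is at most $kR$.

Let $\mathcal L=\{0\}\cup\{(1+\varepsilon)^a: a=0,1,2,\dots\}$.

**Lemma 3.** *There is an integer $N=O(q^5\log q)$, depending only on $q$, with the following property. The work of any timetable of length $L$ fits with remainder $6\varepsilon L$ into a frame with at most $3q^4$ colors, at most $N$ slots, and total length $(1+4\varepsilon)L$. All widths are demands of modes, and all levels lie in $\mathcal L$. In each slot, the level and the widths add up to at most the largest total demand of a configuration in the timetable. The frame and the placement can be computed in time polynomial in $q$ and the size of the timetable.*

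*Proof.* We proceed in five steps. To *discard* work means to move it to the remainder.

*Step 1: making room.* At each time $\tau$, rank the modes by non-increasing demand. Call the first $q^2$ of them *leading*, or all of them if there are fewer. Let $\sigma(\tau)$ be the demand at rank $q^2$, and $\sigma(\tau)=0$ if there is no such rank. Modes that are not leading have demand at most $\sigma(\tau)$.

Cut each interval on which the configuration is constant into $q$ equal parts. In part $a$, discard the modes of ranks $(a-1)q+1,\dots,aq$. This frees at least $q\sigma(\tau)$ units at every time $\tau$. It discards load at most $\varepsilon L$ per machine and area at most $\varepsilon kL$. The surviving modes keep their labels.

*Step 2: coloring.* Let $u_i$ be the time during which machine $i$ runs a leading mode after Step 1. Then $\sum_iu_i\le q^2L$. Call $i$ *heavy* if $u_i>\varepsilon^2L$, and *light* otherwise. There are fewer than $q^4$ heavy machines, and each gets a color of its own.

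The light machines are colored one by one, using $2q^4$ further colors. A color is *available* if the values $u_i$ of its present machines sum to at most $\varepsilon^2L$. Fewer than $q^4$ colors can be unavailable, so at least $q^4$ are available. Say that leading work of machine $i$ *collides* with color $c$ if an earlier machine of color $c$ runs a leading mode at the same time. At any time, at most $q^2$ colors cause a collision. Hence some available color collides with at most an $\varepsilon^2$ fraction of the area of the leading work of $i$. We give $i$ this color.

When all machines are colored, we discard the leading work of each light machine that collides with its own color. This is load at most $\varepsilon^2L$ per machine and area at most $\varepsilon^2kL$.

The surviving work of heavy machines and the surviving leading work of light machines is *lane work*. The non-leading work of light machines is *pool work*. At any time, each color does lane work in at most one mode. Let $A_c$ be the set of times at which color $c$ does lane work. By the choice of available colors,

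$$|A_c|\le2\varepsilon^2L\quad\text{for every color $c$ of light machines.} \tag{2}$$

Let $\lambda(\tau)$ be $q\sigma(\tau)$ plus the total demand of the pool work at time $\tau$. This is an integer. Every mode of the pool work at $\tau$ has demand at most $\varepsilon\lambda(\tau)$. By Step 1, $\lambda(\tau)$ plus the demands of the lane work at $\tau$ is at most the total demand of the original configuration.

*Step 3: grouping.* For each color $c$, order the times in $A_c$ by non-increasing demand of its lane work. Cut this order into consecutive *groups* $G_{c,0},G_{c,1},\dots$, where $G_{c,b}$ has measure $(1+\varepsilon)^b\varepsilon^5L$ and the last group may be smaller. There are $O(q\log q)$ groups per color. Discard the lane work of color $c$ in $G_{c,0}$. Over all colors, this is load at most $\varepsilon^5L$ per machine and area at most $3q^4\varepsilon^5kL=3\varepsilon kL$.

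Next, order $[0,L)$ by non-decreasing $\lambda$, and cut it into *classes* $B_1,\dots,B_q$ of measure $\varepsilon L$. Discard the pool work in $B_q$. This is load at most $\varepsilon L$ per machine and area at most $\varepsilon kL$. Nothing else will be discarded, so (F3) holds with $R=6\varepsilon L$.

*Step 4: choosing the slots.* Partition $[0,L)$ into polynomially many cells on which the lane work, the value $\lambda$, and membership in every group and class are constant. Give each cell $t$ a variable $\ell'_t\ge0$. For each group and each class, require that the variables of its cells sum to its measure. These are at most $N=O(q^5\log q)$ equations, and the measures of the cells solve them. So we can compute a basic solution, which has at most $N$ positive variables. Since the classes partition $[0,L)$, we have $\sum_t\ell'_t=L$.

Each cell with $\ell'_t>0$ becomes a slot of length $\ell_t=(1+4\varepsilon)\ell'_t$. It has one lane for each color that does lane work in the cell, with the demand of that work as its width. Its level $\Lambda_t$ is the value $\lambda_t$ of $\lambda$ on the cell, rounded down to $\mathcal L$. Thus $\lambda_t\le(1+\varepsilon)\Lambda_t$. The bound on the sum of the level and the widths follows from Step 2.

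*Step 5: placing the work.* Spread the lane work of color $c$ in $G_{c,b+1}$ over the lanes of color $c$ in the slots of $G_{c,b}$, in proportion to $\ell'_t$. These lanes are wide enough by the ordering. Each receives work at most $(1+\varepsilon)\ell'_t\le\ell_t$. This gives (F1).

Now let $i$ be a light machine of color $c$, and let $a<q$. Spread the pool work of $i$ in $B_a$ over those slots of $B_{a+1}$ that have no lane of color $c$, again in proportion to $\ell'_t$. By the group equations, the values $\ell'_t$ of all slots with a lane of color $c$ sum to $|A_c|$. By (2), the values of the slots we use therefore sum to at least $(1-2\varepsilon)\varepsilon L$. Hence slot $t$ receives at most the fraction

$$\frac{\ell'_t}{(1-2\varepsilon)\varepsilon L}\le\frac{\ell_t}{(1+\varepsilon)\varepsilon L}$$

of any pool work in $B_a$.

On $B_a$ we have $\lambda\le\lambda_t\le(1+\varepsilon)\Lambda_t$. So the pool work in $B_a$ has load at most $\varepsilon L$ per machine, area at most $(1+\varepsilon)\Lambda_t\varepsilon L$, and demands at most $2\varepsilon\Lambda_t$. This gives (F2). □

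Next we replace fractional work by whole jobs. The argument is standard iterative rounding, in the spirit of [13, 18].

**Lemma 4.** *Suppose that work in modes with $p_e\le P$ covers a set of jobs, and fits into one or several frames, each with its own remainder. Then in polynomial time we can give each of these jobs one of its modes and one place, so that the whole jobs fit after every slot length and every remainder bound is increased by $2P$.*

*Proof.* For every mode $e$ and every place $b$ that holds work of $e$, let $x_{eb}$ be that work divided by $p_e$. Scale the variables of each job down so that they sum to 1. The load and area bounds in (F1)–(F3) are linear inequalities in $x$. Divide the area bounds by $\Lambda_t$ and $k$, respectively, omitting the trivial ones with $\Lambda_t=0$. Then each variable appears in at most two inequalities, with coefficients in $[0,P]$.

Move to a vertex of this system and fix its integral variables. Suppose that $f>0$ fractional variables of $n'$ jobs remain, together with $r$ inequalities. At a vertex we have $2n'\le f\le n'+r$, so $r\ge1$. For each inequality, sum $1-x_{eb}$ over its fractional variables. These $r$ sums add up to at most $2(f-n')\le2r$, so one of them is at most 2.

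Delete that inequality. Whatever values its variables take later, its left-hand side grows by at most $2P$. Repeat until all variables are integral. □

## 5. An LP-based asymptotic approximation scheme

> **Algorithm LP-FRAME:** Compute a timetable by Lemma 1 and a frame by Lemma 3. Place the jobs by Lemma 4. Process the slots one after another. Within a slot, each lane runs its jobs consecutively, while the pool is scheduled by Lemma 5 below. Finally, schedule the remainder by list scheduling.

**Theorem 1.** *Consider unrelated parallel machine scheduling with resource dependent processing times. Given $\varepsilon\in(0,1/2]$ and $P$ with $C^{\rm OPT}(P)<\infty$, a schedule of makespan at most*

$$(1+\varepsilon)\,C^{\rm OPT}(P)+O\big(\varepsilon^{-7}\log(1/\varepsilon)\big)\,P$$

*can be computed in time polynomial in the input size and $1/\varepsilon$.*

It remains to schedule a pool, in which the machines and the resource may both be fully loaded.

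**Lemma 5.** *Suppose that jobs with fixed modes have processing times at most $P$, demands at most $2\varepsilon\Lambda$, machine loads at most $\ell$, and total area at most $\Lambda\ell$. Then a schedule that uses at most $\Lambda$ units of the resource and has makespan at most $(1+5\varepsilon)\ell+4q^2P$ can be computed in time polynomial in the input size and $q$.*

*Proof.* The case $\Lambda=0$ is trivial. We may assume $\ell\le nP$, since the hypotheses always hold with $\ell=nP$. Let $\theta=qP$. We work in rounds of length $\theta+P$, and keep an integer $\nu$ such that the unfinished jobs satisfy

$$\text{every load}\le\nu(\theta-P),\qquad\text{total area}\le\nu(\theta-3P)\Lambda. \tag{3}$$

Initially $\nu=\nu_0=\lceil\ell/(\theta-3P)\rceil$. While $\nu\ge q$, we run the following round.

Add dummy jobs of demand 0 and length at most $P$, so that every load equals $\nu(\theta-P)$. On machine $i$, collect jobs by non-decreasing demand until their load first reaches $\theta$. Call them the *low batch* of $i$, and let $b_i$ be their largest demand. The jobs of $i$ with demand below $b_i$ have load less than $\theta\le\nu P$. So the area on machine $i$ is at least $b_i\nu(\theta-2P)$, and (3) gives

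$$\sum_ib_i\le\Lambda. \tag{4}$$

At time 0 of the round, every machine starts to run its low batch in order of non-increasing demand. Whenever, at a time in $[0,\theta)$, at most $(1-2\varepsilon)\Lambda$ units are in use, we *promote* a machine that has not yet been promoted in this round, if there is one. We repeat this at the same instant if necessary. A promoted machine aborts its current job, and then runs all its unfinished jobs in order of non-increasing demand. In the final schedule, aborted runs and dummy jobs are replaced by idle time.

The resource usage is initially at most $\Lambda$ by (4). It increases only at promotions, and then by at most $2\varepsilon\Lambda$. So it never exceeds $\Lambda$.

If all machines get promoted, we let them continue until all jobs are finished. This ends at most $\nu(\theta-P)+P\le\nu(\theta+P)$ after the start of the round, and we are done.

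Otherwise, no job is started from time $\theta$ on, and the round ends by time $\theta+P$. Every machine is busy throughout $[0,\theta)$ and aborts at most one job. So it completes load at least $\theta-P$. The usage exceeds $(1-2\varepsilon)\Lambda$ throughout $[0,\theta)$, and by (4) the aborted runs have area at most $P\Lambda$. So the completed area is at least

$$(1-2\varepsilon)\theta\Lambda-P\Lambda=(\theta-3P)\Lambda.$$

Hence (3) holds with $\nu-1$ in place of $\nu$.

Once $\nu<q$, Lemma 2 finishes the jobs in time $3q\theta$. The makespan is at most

$$\nu_0(\theta+P)+3q\theta\le\frac{q+1}{q-3}\,\ell+(q+1)P+3q^2P\le(1+5\varepsilon)\ell+4q^2P.$$

There are at most $n$ rounds, each with polynomially many dummy jobs. □

*Proof (of Theorem 1).* Within a slot, the lanes and the pool use pairwise disjoint sets of machines. A lane uses at most its width, and the pool at most $\Lambda_t$. So the schedule is feasible.

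Let $L\le(1+\varepsilon)C^{\rm OPT}(P)$ be the length of the timetable. After Lemma 4, the slots have total length at most $(1+4\varepsilon)L+2NP$, and the remainder bound is $6\varepsilon L+2P$. By Lemmas 5 and 2, the makespan is at most

$$(1+5\varepsilon)\big((1+4\varepsilon)L+2NP\big)+4q^2NP+3(6\varepsilon L+2P)=(1+O(\varepsilon))L+O(q^7\log q)\,P.$$

All steps take time polynomial in the input size and $q$. □

**Corollary 1.** *Let $p_{\max}$ be the longest processing time used in some optimal schedule. The bound of Theorem 1 can be achieved with $C^{\rm OPT}$ and $p_{\max}$ in place of $C^{\rm OPT}(P)$ and $P$. Moreover, with $x=C^{\rm OPT}/p_{\max}$, a schedule of makespan at most $C^{\rm OPT}+O(x^{7/8}\log(2x))\,p_{\max}$ can be computed in polynomial time.*

*Proof.* Try every processing time of the input as $P$, and keep the best schedule. For the second claim, also try $\varepsilon=1/2,1/3,\dots,1/(n+1)$. Since $1\le x\le n$, one of these values is within a constant factor of $x^{-1/8}$. □

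## 6. A $(3/2+\varepsilon)$-approximation algorithm for identical machines

On identical machines we may assume $m\le n$, and a mode need not name its machine. Any set of runs of which at most $m$ overlap can be assigned to machines by coloring an interval graph.

**Theorem 2.** *For every fixed $\varepsilon>0$, there is a polynomial time $(3/2+\varepsilon)$-approximation algorithm for identical parallel machine scheduling with resource dependent processing times.*

By [4, Theorem 3], no ratio below 3/2 is possible unless P=NP.

Given a target $T$, our procedure either fails or returns a schedule of makespan $(3/2+O(\varepsilon))T$. It never fails if $T\ge C^{\rm OPT}$. Binary search over integral $T$ then proves the theorem. We scale time so that $T=1$.

**Plans.** Let $\delta_0=\varepsilon$ and $\delta_{a+1}=\varepsilon^4\delta_a/N$. For an index $a$, put

$$\delta=\delta_a,\qquad\Delta=\varepsilon\delta,\qquad\mu=\delta_{a+1}=\varepsilon^3\Delta/N,\qquad h=\tfrac12+\varepsilon.$$

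The number $h/\Delta$ is an integer. Cut $[0,2h)$ into *periods* of length $\Delta$. An *interval* is a nonempty union of consecutive periods. Let $D$ be the number of intervals, and let $K=qD$.

A *skeleton* consists of an index $a<q$ and a *block* for each period $\pi$. The block has a number $m_\pi\le m$ of machines and at most $N$ slots. The slot lengths $\ell_t$ are multiples of $\mu$ and sum to at most $(1+5\varepsilon)\Delta$. Slot $t$ has a level $\Lambda_t\in\mathcal L\cap[0,k]$ and $c_t\le\min\{m_\pi,3q^4\}$ lanes, whose widths are demands of modes. Let $k_\pi$ be the largest sum of level and widths in a slot of the block, or 0 if there is no slot. For fixed $\varepsilon$, there are polynomially many skeletons.

A *plan* is a skeleton together with a mode and a place for every job. Writing $p_j$ and $s_j$ for the processing time and demand of the chosen mode, the allowed places are:

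- an interval of length at least $p_j$;
- if $p_j\le\mu$, a lane of width at least $s_j$, or the pool of a slot with $s_j\le2\varepsilon\Lambda_t$;
- if $p_j\le\varepsilon$, the set of *leftover* jobs.

A plan must satisfy three conditions.

- **(P1)** Each lane of slot $t$ has work at most $\ell_t$. The pool of slot $t$ in period $\pi$ has work at most $(m_\pi-c_t)\ell_t$ and area at most $\Lambda_t\ell_t$. The leftover jobs have work at most $9\varepsilon m$ and area at most $9\varepsilon k$.
- **(P2)** At most $m-m_\pi$ jobs have an interval containing $\pi$.
- **(P3)** The jobs with an interval containing $\pi$ have total demand at most $k-k_\pi$.

**Lemma 6.** *If there is a schedule of makespan at most 1, then there is a plan.*

*Proof.* Keep the modes of that schedule. Call a job *long* if $p_j>\delta$, *short* if $p_j\le\mu$, and *medium* otherwise. We have $\sum_j(p_j/m+s_jp_j/k)\le2$, and each job is medium for at most one index. So for some $a<q$, the medium jobs have work at most $2\varepsilon m$ and area at most $2\varepsilon k$. We choose this index and make them leftover.

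Stretch time by the factor $1+2\varepsilon$. Each job now holds its machine and its resource during a window of length $(1+2\varepsilon)p_j$. The window of a long job is longer than $p_j+2\Delta$, so it contains an interval of length at least $p_j$. Place the job in that interval.

Let $m_\pi$ be the number of machines on which no such interval contains $\pi$. The windows of short jobs, restricted to $\pi$, form a timetable of length $\Delta$ on these machines. Its total demand never exceeds $k$ minus the demand of the long jobs whose interval contains $\pi$. Together, these timetables cover the short jobs. Apply Lemma 3 to each of them, and then Lemma 4 with $P=\mu$. This gives (P2) and (P3).

Round the slot lengths up to multiples of $\mu$. In each period they sum to at most $(1+4\varepsilon)\Delta+3N\mu\le(1+5\varepsilon)\Delta$. A slot with $c_t$ lanes has at most $m_\pi-c_t$ pool machines, so the lane and pool bounds of (P1) hold. The remainder bounds of all periods sum to

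$$\frac{1+2\varepsilon}{\Delta}\,(6\varepsilon\Delta+2\mu)\le7\varepsilon. \tag{5}$$

Making the jobs in the remainders leftover completes (P1). □

**Computing a plan approximately.** A job is *crossing* if it is placed in an interval with $h$ in its interior. By (P3), the crossing jobs of a plan have total demand at most $k$.

A *near-plan* is defined like a plan, but some jobs placed in intervals are marked as *excess* jobs. It satisfies (P1) with all bounds multiplied by $1+\varepsilon$, it satisfies (P2), and it satisfies (P3) once the excess jobs are deleted. In addition:

- **(P4)** Each interval has at most one excess job. An excess job has $K$ *companions*, which are other jobs with the same interval and at least the same demand.
- **(P5)** The crossing jobs, including the excess ones, have total demand at most $k$.

**Lemma 7.** *For fixed $\varepsilon$, if a plan exists, then a near-plan can be found in polynomial time.*

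*Proof.* Fix a plan. We guess its skeleton. For each interval $I$, we also guess the $K+1$ jobs of largest demand placed in $I$, with their modes, or all its jobs if there are fewer. There are polynomially many guesses.

If $K+1$ jobs were guessed for $I$, mark one of smallest demand among them as excess, and let $\sigma_I$ be its demand. Further jobs may then be placed in $I$ if their demand is at most $\sigma_I$. The other intervals receive no further jobs. This ensures (P4).

A dynamic program now chooses modes and places job by job, respecting the guesses. Its state records:

- the number of jobs in each interval;
- for each interval with $\sigma_I>0$, the sum of $\lfloor ns_j/\sigma_I\rfloor$ over its jobs that were not guessed;
- for each bound $\sum_j v_j\le B$ of (P1) with $B>0$, the sum of $\lfloor nv_j/(\varepsilon B)\rfloor$, which must not exceed $nq$.

If $B=0$, choices with $v_j>0$ are forbidden. A state has a constant number of polynomially bounded coordinates. For each state we keep a partial solution that *minimizes the exact total demand of the crossing jobs*.

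Consider the solution stored for the final state of the fixed plan. It satisfies (P2), because the counts agree. It satisfies (P5) by minimality. Rounding hides at most $\varepsilon B$ in a bound of (P1), and at most $\sigma_I$ in the total demand of an interval $I$. So after the excess jobs are deleted, no interval has larger total demand than in the plan, and (P3) holds. This solution is a near-plan. We find one by testing the stored solutions of all guesses and all final states. □

**Repairing the excess.** Regard each block as an item of length $\Delta$ that needs $m_\pi$ machines and $k_\pi$ units of the resource. Regard each job placed in an interval as an item of that interval's length that needs one machine and $s_j$ units.

**Lemma 8.** *The items of a near-plan, including the excess jobs, can be arranged in $[0,3h)$ in polynomial time, so that they start at multiples of $\Delta$ and never use more than $m$ machines or $k$ units of the resource.*

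*Proof.* A non-crossing excess job lies either in $[0,h)$ or in $[h,2h)$, and we call it *left* or *right* accordingly. If its interval has distance $d$ from $h$, then $d<h$ and its length is at most $h-d$. Let $d_L$ be the smallest distance of a left excess job, with $d_L=h$ if there is none. Define $d_R$ likewise. We set the non-crossing excess jobs aside for the moment.

*Opening a gap.* Items contained in $[0,h)$ stay in place, and items contained in $[h,2h)$ are delayed by $h$. A crossing job with interval $[h-\alpha,h+\beta)$ will be either *early* and stay in place, or *late* and run in $[2h-\alpha,2h+\beta)$.

A *family* is the set of all crossing jobs with a given interval. For a family, put

$$\alpha^*=\max\{\alpha,d_L\},\qquad\beta^*=\max\{\beta,d_R\}.$$

The family *prefers* late if $\alpha^*\le\beta^*$, and early otherwise. List its jobs by non-increasing demand, with the excess job, if any, after its companions. Make them late and early in alternation, starting with the preferred side. Then:

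(a) the preferred side gets at least half of the family's total demand;

(b) of a family with $r$ jobs, each side gets at least $(r-1)/2$;

(c) if the family has an excess job $y$, each side gets at least $K/2$ non-excess jobs of demand at least $s_y$.

This arrangement is feasible. Only crossing jobs run in $[h,2h)$, so (P2) and (P5) apply there. At a time in $[0,h)$, the running items are a subset of those in the near-plan, so there are enough machines. For the resource, compare with the near-plan without its excess jobs. A family covering that time loses its late jobs and gains at most its excess job $y$. By (c), a family with an excess job frees at least $(K/2-1)s_y$ units on balance. Other families gain nothing. The same argument applies to $[2h,3h)$.

*Finding windows.* We claim that every job $x$ that was set aside has a window, at least as long as its interval, throughout which at least $D$ machines and at least $Ds_x$ units are free.

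Suppose first that some crossing excess job $y$ has $s_y\ge s_x$. Let $[h-\alpha,h+\beta)$ be its interval, and take the window $[h-\alpha,2h-\alpha)$ of length $h$. The late jobs of the family of $y$ do not run in this window, although they were accounted for both in $[h-\alpha,h)$ and in $[h,2h)$. By (c) and the preceding paragraph, at least $K/2$ machines and $(K/2-1)s_y$ units are free. This suffices.

Suppose now that all crossing excess jobs have demand below $s_x$. Their total demand is then at most $Ds_x$. Let $x$ be a left job at distance $d\ge d_L$. The case of a right job is symmetric, since we only use that a family prefers a side attaining $\min\{\alpha^*,\beta^*\}$.

We first count machines. Let there be $r$ crossing jobs, of which $r'$ have $\alpha\le d_L$. In the near-plan, the other $r-r'$ run just before time $h-d_L$, together with the $K$ companions of a left excess job. So $m-r+r'\ge K$. By (b), at least $(r'-D)/2$ of the $r'$ jobs are late, and these do not start before $2h-d_L$. Thus at least

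$$m-r+\frac{r'-D}2\ge\frac{K-D}2\ge D \tag{6}$$

machines are free throughout $[h,2h-d_L)$. Symmetrically, if $d_R<h$, at least $D$ machines are free throughout $[h+d_R,2h)$.

Next we count the resource. Let $F\ge0$ be $k$ minus the total demand of the crossing jobs. In the near-plan, all crossing jobs with $\alpha>d$ run just before time $h-d$, together with the companions of $x$. By (P3), their total demand, including the excess jobs among them, is at most $k-Ks_x+Ds_x$.

Every other crossing job has $\alpha^*\le d$. Its family therefore either prefers late and has $\alpha^*\le d$, or prefers early and has $\beta^*\le d$. Let $U_1$ and $U_2$ be the total demands of all families of the first and of the second kind. Then

$$F+U_1+U_2\ge(K-D)s_x.$$

If $U_1\ge U_2$, take the window $[h,2h-d)$. The late jobs of families of the first kind have not started in it. By (a), at least $F+U_1/2\ge(K-D)s_x/4\ge Ds_x$ units are free. Since $d\ge d_L$, inequality (6) supplies the machines.

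If $U_2>U_1$, take the window $[h+d,2h)$. The early jobs of families of the second kind have finished, which gives the same bound on the resource. A family of the second kind exists, so $d_R\le\beta^*\le d<h$. The symmetric form of (6) supplies the machines. This proves the claim.

*Inserting the jobs.* Start each job that was set aside at the beginning of its window. At any time, at most $D$ of them run. If $x$ has the largest demand among those running, they need at most $D$ machines and $Ds_x$ units. These are free, because that time lies in the window of $x$. □

*Proof (of Theorem 2).* Search for a near-plan by Lemma 7, and fail if none is found. By Lemma 6, this does not happen if $T\ge C^{\rm OPT}$. Arrange the items by Lemma 8.

It remains to fill the blocks. In slot $t$, each lane gets one machine. The pool jobs are distributed greedily over the other $m_\pi-c_t$ machines, with loads at most $(1+\varepsilon)\ell_t+\mu$. Schedule them by Lemma 5 with $P=\mu$. Running the slots of a block one after another uses at most $m_\pi$ machines and $k_\pi$ units, and takes time at most

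$$(1+5\varepsilon)\big((1+\varepsilon)(1+5\varepsilon)\Delta+N\mu\big)+4q^2N\mu=(1+O(\varepsilon))\Delta. \tag{7}$$

So every block fits into its period after we stretch time by a factor $1+O(\varepsilon)$.

The leftover jobs have length at most $\varepsilon$. Distributed greedily, they give loads $O(\varepsilon)$, and Lemma 2 schedules them at the end in time $O(\varepsilon)$. The makespan is at most $(1+O(\varepsilon))\,3h+O(\varepsilon)=3/2+O(\varepsilon)$. □

## 7. Further bounds and special cases

The gap of length $h$ serves only to accommodate the excess jobs. It can be replaced by the length of one job, and it is not needed at all if $k$ is small.

**Corollary 2.** *For identical machines and fixed $\varepsilon>0$, the following hold.*

(i) *Given $P$ with $C^{\rm OPT}(P)<\infty$, a schedule of makespan at most $(1+\varepsilon)C^{\rm OPT}(P)+P$ can be computed in polynomial time.*

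(ii) *A schedule of makespan at most $(1+\varepsilon)C^{\rm OPT}$ can be computed in time polynomial in the input size and $k$.*

*Proof.* For (i), allow only modes with $p_e\le P$. Skip Lemma 8, and run all excess jobs simultaneously at the end. There are at most $D$ of them. By (P3) and (P4) each has demand at most $k/K$, and if there is one, then $m>K\ge D$. So they can run together.

For (ii), let the dynamic program of Lemma 7 also record the exact total demand of each interval, a number between 0 and $k$. Then (P3) holds with all jobs included, and Lemma 8 can be skipped. □

In particular, identical machines admit a polynomial time approximation scheme if the input tabulates the processing times for all $s=0,\dots,k$. The lower bound of 3/2 in [4] thus depends on the binary encoding of $k$, unless P=NP.

**Dedicated machines.** Lemma 8 moves jobs between machines, so it does not apply when machines are prescribed, as in [5, 14]. The rest of Section 6 can be adapted.

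**Theorem 3.** *For every fixed $\varepsilon>0$, there is a polynomial time $(2+\varepsilon)$-approximation algorithm for dedicated parallel machine scheduling with resource dependent processing times. A schedule of makespan at most $(1+\varepsilon)C^{\rm OPT}$ that uses at most $(1+\varepsilon)k$ units of the resource can also be computed in polynomial time.*

*Proof.* We again scale the target to 1 and consider a schedule of makespan at most 1. We now allow all indices $a<q^3$. Call a machine *irregular* for $a$ if its medium jobs have load more than $\varepsilon$, and *regular* otherwise. A machine is irregular for at most $q-1$ indices, and a job is medium for at most one. So for some $a$, the jobs that are medium or lie on irregular machines have total area at most $\varepsilon^2k$.

Let $i$ be an irregular machine whose jobs have total area $W_i$. Its jobs of demand more than $qW_i$ have load at most $\varepsilon$, and we make them leftover. Call its other jobs *separate*. Let $\rho_i\le qW_i$ be their largest demand, or 0 if there are none. Then $\sum_i\rho_i\le\varepsilon k$.

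On the regular machines we make the medium jobs leftover, and treat the long and short jobs as in Lemma 6. This time we keep the colors of the frames. The skeleton records the color of each lane and omits the numbers $m_\pi$. We obtain (P3) and the following conditions.

- *Local conditions.* A regular machine has one color in each period. The intervals of its jobs are disjoint, and its lane and pool jobs lie in periods outside these intervals. It uses only lanes of its color, and only pools of slots with no lane of its color. Its load in the pool of slot $t$ is at most $\ell_t$. An irregular machine has only separate and leftover jobs. The separate ones have load at most 1 and demands at most $\rho_i$. By (5), every machine has leftover load at most $8\varepsilon$.
- *Global bounds.* The bounds of (P1) on lane work, pool area and leftover area hold, and $\sum_i\rho_i\le\varepsilon k$.

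Run the dynamic program of Lemma 7 on the global bounds, processing the jobs machine by machine. On entering a machine, it declares the machine either regular and chooses its colors, or irregular and chooses $\rho_i$ from 0 and the demands of its modes. While the machine is processed, the state also records these choices, which periods it uses for intervals and which for slots, and its local loads, rounded as before. This is a constant number of further polynomially bounded coordinates, and they are forgotten when the machine is finished.

As in Lemma 7, we obtain a solution that satisfies (P4), satisfies (P3) without its excess jobs, and meets the conditions above with all bounds on sums multiplied by $1+\varepsilon$.

Fill the blocks by Lemma 5, as in (7). All jobs other than the excess, separate and leftover ones then form a feasible schedule of length $1+O(\varepsilon)$. Form a second schedule of the same length, in which the excess jobs keep their intervals and each irregular machine runs its separate jobs consecutively. It uses at most $Dk/K+(1+\varepsilon)\varepsilon k\le3\varepsilon k$ units.

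Running the two schedules one after the other is feasible and takes time $2+O(\varepsilon)$. Running them simultaneously causes no machine conflict and uses at most $(1+3\varepsilon)k$ units. In both cases Lemma 2 appends the leftover jobs in time $O(\varepsilon)$. Binary search on the target completes the proof. □

## 8. Concluding remarks

The asymptotic approximation ratio of the general problem is 1. Unless P=NP, the absolute threshold for identical machines is 3/2.

Two absolute thresholds remain open. For dedicated machines, the threshold lies between 3/2 and 2. Reaching 3/2 by our method would require a version of Lemma 8 that keeps every job on its machine and also makes room for the irregular machines. For unrelated machines we have not improved the absolute ratio, because Theorem 1 is useful only when jobs are short compared to the makespan. In view of [1], the best one can hope for there is 2.

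We have not tried to optimize the exponent 7 in Theorem 1. It would be interesting to know whether the additive term $O(\varepsilon^{-1}\log(1/\varepsilon))P$ of [9] can be reached on unrelated machines.
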